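# The Price of Fusion in Multi-view Subspace-Preserving Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint sparse representation gives subspace-preserving representations of all multi-view samples exactly when the data satisfy the Atomic Recovery Property (ARP). We ask whether multi-view data inherit the ARP from their individual views. They do not, even when a single view is supplied twice, although the analogous statement for the nullspace property is a known theorem. We determine the exact loss. Fusing $V$ arbitrary views can multiply the ratio of the two norms in the ARP by $\sqrt V$. For $V$ linearly equivalent views, the sharp factor is the projection constant of the dual row norm, which is $4/\pi$ for two views and the usual $\ell_{1,2}$ penalty. We also find its sharp asymptotic dependence on the class size. When the views satisfy the ARP with a smaller margin than these factors require, deciding the multi-view ARP is complete for the universal theory of the reals. Sharp thresholds for multi-view clustering and classification follow.

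## 1 Introduction

Sparse methods for classification [Wright *et al.*, 2009] and clustering [Elhamifar and Vidal, 2013] model each class by a subspace and express a sample through other samples. They rely on the representation being subspace-preserving, that is, on its using only samples of the correct class.

### 1.1 Single-view and Multi-view Recovery

For one view, geometric sufficient conditions were given in [You and Vidal, 2015] and exact conditions in [Elhamifar and Vidal, 2013; Kaba *et al.*, 2021]. With several views, Joint Sparse Representation (JSR) couples the coefficients through the $\ell_{1,2}$ norm [Shekhar *et al.*, 2013]. Wang [2024] introduced the Multi-view Atomic Norm (MAN) and proved that JSR succeeds on all samples if and only if the ARP holds. Guarantees for a regularized model followed in [Wang *et al.*, 2025].

### 1.2 From One View to Several

The ARP makes sense both for each view and for the views together, so it is natural to ask whether the former implies the latter. Classical sparse recovery suggests that it should, at least for identical views. There, the nullspace property of a real matrix is equivalent to its complex version [Foucart and Gribonval, 2010] and to its $\ell_{1,2}$ version with any number of measurement vectors [Lai and Liu, 2011]. As far as we know, the question has not been studied for subspace-preserving recovery, where the answer turns out to be different.

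### 1.3 Paper Contributions

1. We find the exact margin with which the individual views must satisfy the ARP to guarantee it for their fusion (Theorem 1).
2. For linearly equivalent views, we determine how the loss depends on the class size (Theorem 2) and on the row norm (Theorem 3). Only penalties that decouple the views are lossless.
3. For every smaller margin, we prove that deciding the ARP is $\forall\mathbb R$-complete, already for two identical views (Theorem 4).
4. We derive sharp thresholds for clustering and classification, and show that they differ (Theorems 5 and 6).

### 1.4 Paper Organization

Section 2 sets up the problem. Section 3 proves the main results and relates them to earlier work. Sections 4 and 5 treat the two applications, and Section 6 closes the paper.

## 2 Preliminaries and Problem Formulation

### 2.1 Notations

A dot marks a multi-view object, as in $\dot A=\{A^v\}_{v=1}^V$. Norms without a subscript are Euclidean, and $\|C\|_{1,2}=\sum_i\|C(i,:)\|$. Table 1 lists the remaining symbols.

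| Notation | Description |
|---|---|
| $V$, $K$, $N$ | numbers of views, classes and samples |
| $A^v$ | data matrix of view $v$, with $N$ columns |
| $\mathcal I_k$ | indices of class $k$ |
| $A_k^v$, $A_{-k}^v$ | columns inside and outside class $k$ |
| $\mathcal S_k^v$ | range of $A_k^v$ |
| $\dot y\in\dot{\mathcal S}_k$ | $y^v\in\mathcal S_k^v$ for all $v$ |

Table 1: Main notations.

### 2.2 Multi-view Subspace-Preserving Recovery

The JSR model is

$$\min_{C\in\mathbb R^{N\times V}}\|C\|_{1,2}\quad\text{s.t.}\quad A^vC(:,v)=y^v,\ v\in[V].\tag{1}$$

Its value is the MAN $\|\dot y\|_{\dot A}$, which is $+\infty$ if (1) is infeasible. When it is finite, duality gives

$$\|\dot y\|_{\dot A}=\max\Big\{\sum_v\langle u^v,y^v\rangle:\ \sum_v\langle u^v,a_i^v\rangle^2\le1\ \text{ for all } i\Big\}.\tag{2}$$

**Definition 1** (ARP [Wang, 2024]). *The data $\dot A$ satisfy the ARP if $\|\dot y\|_{\dot A_k}<\|\dot y\|_{\dot A_{-k}}$ for every $k$ and every nonzero $\dot y\in\dot{\mathcal S}_k$.*

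By [Wang, 2024, Theorem 1], the ARP holds if and only if, for all such $k$ and $\dot y$, every solution of (1) has its nonzero rows in $\mathcal I_k$.

### 2.3 Fusion of Views

**Definition 2** (ARP ratios). *Let*

$$\theta_k(\dot A)=\max_{\dot y\in\dot{\mathcal S}_k\setminus\{0\}}\frac{\|\dot y\|_{\dot A_k}}{\|\dot y\|_{\dot A_{-k}}},\qquad\theta(\dot A)=\max_k\theta_k(\dot A),\qquad\tau(\dot A)=\max_v\theta(A^v).$$

The first maximum is attained, since the denominator is a norm on the subspace where it is finite. Thus the ARP means $\theta<1$, and the ARP of every single view means $\tau<1$. Setting some $y^v$ to zero shows that deleting views cannot increase $\theta_k$. In particular, $\tau\le\theta$.

**Definition 3** (Consistent views). *Views $v$ and $w$ are consistent if $\ker A^v=\ker A^w$. The data have type $\mathbf r=(r_1,\dots,r_G)$ if the views can be split into groups of these sizes, each consisting of mutually consistent views.*

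All data have type $(1,\dots,1)$. Consistency arises when views are injective linear images of one latent representation, or when several test samples are coded jointly over one dictionary. Consistent views differ by an isomorphism between their ranges, which preserves all representations. We therefore take them to be equal, and write their samples as the columns of a matrix $Y$.

We study three questions.

1. How small must $\tau$ be to guarantee the ARP?
2. Do small classes or other row norms reduce the loss?
3. How hard is it to decide the ARP when $\tau<1$ but the guarantee does not apply?

## 3 Main Results

### 3.1 From Norm Inequalities to Data

All our examples come from one construction, which turns an inequality between norms into normalized data.

**Definition 4** (Template). *A template assigns to each view three matrices of compatible sizes: $P^v$ with $n$ columns and full row rank, $M^v$, and an injective $L^v$ with $m$ rows. For a variable $\dot z=\{z^v\}$, put*

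$$F(\dot z)=\big\|\{M^vz^v\}_v\big\|_{\dot P},\qquad H(\dot z)=\big\|[L^1z^1,\dots,L^Vz^V]\big\|_{1,2}.$$

*The ratio of the template is $\max_{\dot z\ne0}F/H$. Its single-view ratio is the same maximum over those $\dot z$ with exactly one nonzero view.*

**Lemma 1.** *For every template and every $K\ge3$, there are data $\dot A$ with $K$ classes and unit-norm columns such that:*

*(a) $\theta_1(\dot A)$ is the ratio of the template, and $\max_v\theta_1(A^v)$ is its single-view ratio;*

*(b) $\theta_l(\dot A)\le1/(K-2)$ for $l\ge2$;*

*(c) views with equal triples $(P^v,M^v,L^v)$ are equal;*

*(d) $|\mathcal I_1|=2n$ and $\dim\mathcal S_1^v\le\operatorname{rank}P^v+1$.*

*For a rational template and fixed $K$, rational unit-norm data satisfying (a)–(c) can be computed in polynomial time.*

*Proof.* Index the samples outside class 1 by $(l,s,j)\in\{2,\dots,K\}\times\{\pm1\}\times[m]$. Let $\mathcal E^v$ be the space of all vectors $c$ of the form

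$$c_{l,s,j}=\frac{(L^vz^v)_j}{2(K-1)}.\tag{3}$$

Let $\pi^v_{l,s,j}$ be the columns of the orthogonal projector onto $(\mathcal E^v)^\perp$. By symmetry, their lengths do not depend on $(l,s)$. Let $p_i^v$ and $t_j^v$ be the columns of $P^v$ and $M^v(L^v)^+$, where $+$ denotes the pseudoinverse.

Choose $\rho>0$ with all $\rho\|p_i^v\|$ and $\rho\|t_j^v\|$ at most $1/2$, and choose $0<\varepsilon\le1/2$. The samples of class 1 and of class $l\ge2$ are, respectively,

$$(\rho p_i^v,\ s\,h_i^v,\ 0)\qquad\text{and}\qquad(\rho t_j^v,\ s\,\tilde h_j^v,\ \varepsilon\pi^v_{l,s,j}),\qquad s=\pm1,\tag{4}$$

where the scalars $h_i^v$ and $\tilde h_j^v$ make the lengths equal to one. Statements (c) and (d) are immediate.

If a combination of samples outside class 1 lies in $\mathcal S_1^v$, its third component vanishes, so its coefficients have the form (3). Conversely, the coefficients (3) produce $y^v=(\rho M^vz^v,0,0)$ at total cost $H(\dot z)$.

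This sample has $\|\dot y\|_{\dot A_1}=F(\dot z)$. Indeed, a representation over $\dot P$ yields one over $\dot A_1$ by splitting each row equally between the two signs. In the other direction, we add the two rows. Neither operation increases the cost. This argument, applied to all views and to each view separately, proves (a).

For (b), let $C_l$ represent $\dot y\in\dot{\mathcal S}_l$ within class $l$, and let blocks $C_{l'}$, $l'\ne l$, represent it outside. Comparing third components shows that the difference of these representations, restricted to classes $2,\dots,K$, has the form (3) in each view. Hence $C_{l'}=-C_l$ for all $l'\notin\{1,l\}$, and the outside cost is at least $(K-2)\|C_l\|_{1,2}$.

In the rational case, take $\rho,\varepsilon$ rational and replace each scalar $h$ or $\tilde h$ by a rational vector of the required squared length $a/b=ab/b^2$. The binary expansion of $ab$ writes it as a sum of $O(1+\log ab)$ integer squares, which gives such a vector. The proofs of (a)–(c) are unchanged. □

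The identification of $\theta_1(\dot A)$ and the proof of (b) remain valid with any norm on the rows.

**Example 1.** Let $P$ have as columns the planar unit vectors at angles $0^\circ,60^\circ,120^\circ$. Let $b_1,b_2,b_3$ be those at $30^\circ,90^\circ,150^\circ$. Take $M=I$ and let $L$ have rows $\frac23b_j^T$. In one view,

$$F(z)=\tfrac2{\sqrt3}\max_j|\langle b_j,z\rangle|,\qquad H(z)=\tfrac43\max_j|\langle b_j,z\rangle|,$$

where the second identity uses $b_2=b_1+b_3$. With two copies and $[z^1,z^2]=I$, we have $H=2$, while (2) gives $F\ge2$. Lemma 1 with $K=4$ yields 24 unit vectors with $\theta(A)=\sqrt3/2$ for which $\{A,A\}$ violates the ARP.

### 3.2 The Price of Fusion

Let $x$ be uniform on the unit sphere of $\mathbb R^r$, and define

$$\lambda_r=r\,\mathbb E|x_1|=\frac{2\,\Gamma(r/2+1)}{\sqrt\pi\,\Gamma((r+1)/2)},\qquad\kappa(\mathbf r)=\Big(\sum_{g=1}^G\lambda_{r_g}^2\Big)^{1/2}.$$

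The sequence $\lambda_r$ begins $1,\ 4/\pi,\ 3/2$ and is strictly increasing. Also, $\lambda_r\le\sqrt r$ and $\lambda_r\sim\sqrt{2r/\pi}$. We need one lemma for each direction of the main theorem.

**Lemma 2.** *Let $\dot A$ consist of $r$ copies of $A$, and let $Y=A_{-k}C$ have columns in $\mathcal S_k$. There are vectors $w_i$, $i\in\mathcal I_k$, in the unit ball of $\mathbb R^r$ such that, with $\zeta=\max_i|\langle w_i,x\rangle|$,*

$$\|Y\|_{\dot A_k}\le\theta_k(A)\sum_jr\,\mathbb E\big[\zeta\,|C(j,:)x|\big]\le\lambda_r\,\theta_k(A)\,\|C\|_{1,2}.\tag{5}$$

*Proof.* Let $U=[u^1,\dots,u^r]$ attain the maximum in (2) for $\dot A_k$, and put $w_i=U^Ta_i$. Since $\mathbb E\,xx^T=I/r$,

$$\|Y\|_{\dot A_k}=\operatorname{tr}(U^TY)=r\,\mathbb E\langle Ux,Yx\rangle\le r\,\mathbb E\big[\zeta\,\|Yx\|_{A_k}\big].$$

The vector $Yx=A_{-k}Cx$ lies in $\mathcal S_k$, so $\|Yx\|_{A_k}\le\theta_k(A)\|Cx\|_1$. This gives the first inequality. The second follows from $\zeta\le1$ and rotation invariance. □

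**Lemma 3.** *Let $t>1/\kappa(\mathbf r)$. There is a rational template, with equal triples within each group, whose variables in group $g$ form a square matrix $Z_g$ of order $r_g$, such that:*

*(a) its ratio is $1$ and its single-view ratio is less than $t$;*

*(b) whenever $F=H>0$, every $Z_g$ is invertible.*

*Proof.* **Step 1: Frames.** For each $r$ and $0<\eta<1$, there is a list $B=[b_1,\dots,b_m]$ of rational unit vectors in $\mathbb R^r$ on which no nonzero cubic form vanishes and which satisfies, for all $z$,

$$\frac rmBB^T=I,\qquad\frac rm\|B^Tz\|_1\ge(1-\eta)\lambda_r\|z\|,\qquad\|B^Tz\|_\infty\ge(1-\eta)\|z\|.\tag{6}$$

For $r=1$, take $B=[1]$. Otherwise, concatenate many independent Haar-distributed matrices from $SO(r)$. The identity holds exactly. The other properties eventually hold with slack, by the uniform law of large numbers and density of the columns in the sphere. They survive replacing each matrix by a nearby rational rotation, and such rotations are dense by the Cayley transform.

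**Step 2: The template.** Choose such a list $B_g$ in dimension $r_g$ for each $g$, repeating lists so that they have a common length $m$. Choose a rational unit vector $\alpha$ with $0<\alpha_g\le(1+\eta)\lambda_{r_g}/\kappa(\mathbf r)$.

For a view in group $g$, let $P^v$ consist of $G$ blocks of $m$ columns, with block $g$ equal to $B_g$ and the others zero. Put $M^v=\alpha_gI$ and $L^v=(r_g/m)B_g^T$. The matrix $(r_g/m)B_g^TZ_g$ represents $Z_g$ over $B_g$. This fact and the Cauchy–Schwarz inequality give

$$F=\sum_g\alpha_g\|Z_g\|_{\dot B_g}\le\frac1m\sum_{j,g}\alpha_gr_g\|Z_g^Tb_{gj}\|\le\frac1m\sum_j\Big(\sum_gr_g^2\|Z_g^Tb_{gj}\|^2\Big)^{1/2}=H.\tag{7}$$

At $Z_g=(\alpha_g/r_g)I$ we have $H=1$, and the dual choice $U=I$ gives $F\ge\sum_g\alpha_g^2=1$. So the ratio is $1$.

For a variable $z$ in a single view of group $g$, (2) and (6) give $F\le\alpha_g\|z\|/(1-\eta)$ and $H\ge(1-\eta)\lambda_{r_g}\|z\|$. Thus $F/H\le(1+\eta)(1-\eta)^{-2}/\kappa(\mathbf r)$, which is less than $t$ for small $\eta$.

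**Step 3: Equality.** Suppose $F=H>0$. For some $j$, the vector $(r_g\|Z_g^Tb_{gj}\|)_g$ is nonzero, and by (7) it is proportional to $\alpha$. Hence every $Z_g$ is nonzero.

Fix $g$ and omit it from the notation. Let $z$ be a nonzero column of $Z$, and let $U$ be dual optimal for $\|Z\|_{\dot B}$. Equality in (7) gives

$$\frac rm\sum_j\|Z^Tb_j\|=\operatorname{tr}(U^TZ)=\frac rm\sum_j\langle U^Tb_j,Z^Tb_j\rangle.$$

So $U^Tb_j=Z^Tb_j/\|Z^Tb_j\|$ whenever $Z^Tb_j\ne0$. The cubic form $\langle z,b\rangle(\|U^Tb\|^2-\|b\|^2)$ therefore vanishes on the list, which forces $U$ to be orthogonal. Moreover,

$$Z=\frac rm\sum_jb_jb_j^TZ=QU,\qquad Q=\frac rm\sum_j\|Z^Tb_j\|\,b_jb_j^T.$$

If $w^TQw=0$, the cubic form $\langle z,b\rangle\langle w,b\rangle^2$ vanishes on the list, so $w=0$. Thus $Q$, and hence $Z$, is invertible. □

**Theorem 1.** *All data of type $\mathbf r$ satisfy*

$$\tau(\dot A)\le\theta(\dot A)\le\kappa(\mathbf r)\,\tau(\dot A).$$

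*In particular, $\tau<1/\kappa(\mathbf r)$ implies the ARP. For every $t>1/\kappa(\mathbf r)$, there are unit-norm data of type $\mathbf r$ with $\tau<t$ and $\theta_1>1$.*

*Proof.* Let $C$ represent $\dot y\in\dot{\mathcal S}_k$ outside class $k$, and let $C_g$ contain its columns in group $g$. Write $\dot y$ as the sum of its restrictions to the groups. The triangle inequality, Lemma 2 and the Cauchy–Schwarz inequality give

$$\|\dot y\|_{\dot A_k}\le\tau\sum_j\sum_g\lambda_{r_g}\|C_g(j,:)\|\le\tau\,\kappa(\mathbf r)\,\|C\|_{1,2}.$$

For sharpness, take the template of Lemma 3 and multiply all $M^v$ by a factor slightly larger than $1$, keeping the single-view ratio below $t$. Apply Lemma 1 with $1/(K-2)<t$. □

**Corollary 1.** *For every $V\ge1$, there is a matrix of which $V$ copies satisfy the ARP and $V+1$ copies do not.*

*Proof.* Apply Theorem 1 with type $(V+1)$ and $1/\lambda_{V+1}<t<1/\lambda_V$. □

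**Remark 1.** With two copies of a real matrix, (1) is complex basis pursuit. Real subspace-preserving recovery therefore does not imply complex recovery. The condition $\theta(A)<\pi/4$ does, and $\pi/4$ is the best constant.

### 3.3 Dependence on the Class Size

Let $\Lambda(V,d,n)$ be the supremum of $\theta_k(\dot A)/\theta_k(A)$, where $\dot A$ consists of $V$ copies of a matrix with unit-norm columns, $\dim\mathcal S_k\le d$, $|\mathcal I_k|\le n$ and $\theta_k(A)>0$.

**Theorem 2.** *Let $r=\min(V,d)$. As $\min(r,n)\to\infty$, with no relation imposed between $r$ and $n$,*

$$\Lambda(V,d,n)=(1+o(1))\sqrt{\frac{2r}{\pi}\big(1-n^{-2/r}\big)}.$$

*Proof.* Put $\phi(r)=r(1-n^{-2/r})$. Then $\phi(r)\ge\min(r/2,\log n)\to\infty$. By concavity, $a'/a\to1$ implies $(1-e^{-a'})/(1-e^{-a})\to1$ for positive $a,a'$, and we use this freely.

For $x$ uniform on the unit sphere of $\mathbb R^q$, $q\ge2$, and $0<\omega<1$, we have

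$$\frac{(1-\omega^2)^{(q-1)/2}}{2q}\le\mathbb P(|x_1|\ge\omega)\le(1-\omega^2)^{(q-1)/2}.\tag{8}$$

Indeed, the probability is $J(\sqrt{1-\omega^2})/J(1)$, where $J(\sigma)=\int_0^\sigma u^{q-2}(1-u^2)^{-1/2}du$. Rescaling gives $J(\sigma)\le\sigma^{q-1}J(1)$, while $J(\sigma)\ge\sigma^{q-1}/q$ and $J(1)\le2$.

**Step 1: Upper bound.** A matrix $Y$ with columns in $\mathcal S_k$ has rank at most $r$. Both MANs are unchanged by right multiplication with an orthogonal matrix and by deletion of zero columns. So we may assume $V=r$.

Put $\omega^2=1-(2n)^{-2/(r-1)}$. By (8) and a union bound, the function $\zeta$ of Lemma 2 has a median at most $\omega$. It is 1-Lipschitz, so the Poincaré inequality on the sphere gives $\operatorname{Var}\zeta\le1/(r-1)$. Hence $\mathbb E\zeta\le\omega+(r-1)^{-1/2}$. For a unit vector $c$, bounding the covariance by Cauchy–Schwarz yields

$$r\,\mathbb E\big[\zeta|\langle c,x\rangle|\big]\le\lambda_r\mathbb E\zeta+\sqrt{r/(r-1)}\le\lambda_r\omega+3.$$

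By (5), $\Lambda\le\lambda_r\omega+3\sim\sqrt{2\phi(r)/\pi}$.

**Step 2: Lower bound.** Put $q=\min(r-1,\lfloor\log^2n\rfloor)$. Then $\phi(q)\sim\phi(r)$, since either $q=r-1$ or both quantities are asymptotic to $2\log n$. Now put $\omega^2=1-(q^4/n)^{2/(q-1)}$, so that $q\omega^2\sim\phi(q)$.

Let $P$ consist of $\lfloor n/2\rfloor$ independent uniform unit vectors in $\mathbb R^q$. By (8), a fixed unit vector $w$ has $\|P^Tw\|_\infty<\omega$ with probability at most $e^{-q^3/6}$. The sphere has a $1/q$-net with at most $(3q)^q$ points. Hence, for large $q$, some $P$ satisfies $\|P^Tw\|_\infty\ge\omega-1/q$ for all unit $w$.

Use this $P$ in $q$ equal views, with $M=I$ and $L=(q/m)B^T$, where $B$ satisfies (6) in dimension $q$ with $\eta=1/q$. At $Z=I$ we have $F\ge q=H$. The single-view ratio is at most $[(\omega-1/q)(1-1/q)\lambda_q]^{-1}$.

Lemma 1 gives a class with at most $n$ samples and dimension at most $q+1\le d$. Adding copies cannot decrease $\theta_1$, so

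$$\Lambda\ge(\omega-1/q)(1-1/q)\lambda_q\sim\sqrt{2\phi(r)/\pi}.\qquad\square$$

**Remark 2.** When $\log n\ll r$, the loss is asymptotic to $2\sqrt{(\log n)/\pi}$. Approaching $\lambda_r$ requires $\log n\gg r$.

### 3.4 Other Row Norms

Let $X$ be $\mathbb R^V$ with an arbitrary norm. Replace $\|C\|_{1,2}$ by $\|C\|_{1,X}=\sum_i\|C(i,:)\|_X$, and call the resulting ratios $\theta_k^X$ and $\theta^X$. For equal views, the constraints in (2) become $\|U^Ta_i\|_{X^*}\le1$.

The *projection constant* $\lambda(X^*)$ is the least $\lambda$ with the following property: every linear map into $X^*$ from a subspace of a finite-dimensional normed space extends to the whole space, with its norm multiplied by at most $\lambda$ [Tomczak-Jaegermann, 1989].

**Theorem 3.** *If $\dot A$ consists of $V$ copies of $A$, then $\theta^X(\dot A)\le\lambda(X^*)\theta(A)$. For every $t>1/\lambda(X^*)$, there is an $A$ with unit-norm columns such that $\theta(A)\le t$ and $\theta^X(\dot A)>1$.*

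*Proof.* Let $Y=A_{-k}C$ have columns in $\mathcal S_k$, and let $U$ be dual optimal for its norm within class $k$. On the subspace $\{c:A_{-k}c\in\mathcal S_k\}$ of $\ell_1$, the map $c\mapsto U^TA_{-k}c\in X^*$ has norm at most $\theta_k(A)$. Extend it to a matrix $R$ whose columns have $X^*$-norm at most $\lambda(X^*)\theta_k(A)$. Then

$$\operatorname{tr}(U^TY)=\operatorname{tr}(RC)\le\lambda(X^*)\theta_k(A)\|C\|_{1,X},$$

which proves the bound.

Conversely, choose $\delta>0$ with $(1+\delta)/t<\lambda(X^*)$. There is a contraction $T_0:E_0\to X^*$, defined on a subspace of some finite-dimensional $W$, with no extension of norm at most $(1+\delta)/t$. Take a contraction $Q:\ell_1^m\to W$ under which the image of the unit ball contains the ball of radius $1/(1+\delta)$. Put $E=Q^{-1}(E_0)$ and $T=T_0Q|_E$.

Every extension of $T$ vanishes on $\ker Q$. It therefore induces an extension of $T_0$ whose norm is at most $1+\delta$ times as large. Thus $T$ has no extension of norm at most $1/t$.

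Separate $T$ from the compact convex set of restrictions to $E$ of maps $\ell_1^m\to X^*$ of norm at most $1/t$. This gives a matrix $C$ with columns in $E$ such that

$$t\operatorname{tr}(TC)>\|C\|_{1,X}.\tag{9}$$

Let the columns of $L$ be a basis of $E$, and put $M=tTL$. Let $P$ list the images under $T$ of the vertices of the unit ball of $E$, together with a basis of $\mathbb R^V$ inside the unit ball of $X^*$.

The one-view template $(P,M,L)$ has ratio at most $t$. With $V$ copies and row norm $X$, the matrix $U=I$ is dual feasible, so (9) shows that the ratio exceeds $1$. Apply Lemma 1 with $1/(K-2)\le t$. □

**Remark 3.** A real $V$-dimensional space has projection constant $1$ if and only if it is isometric to $\ell_\infty^V$ [Nachbin, 1950]. So a row norm always preserves the ARP under repetition if and only if it is isometric to $\ell_1^V$. In that case, an invertible mixing of the views splits the program into $V$ separate basis pursuit problems.

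### 3.5 Deciding the ARP Between the Thresholds

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to solvability of polynomial equations and inequalities over the reals. It contains NP, and $\forall\mathbb R$ is the class of its complements.

We use the problem ETR-INV. It asks whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_l$ and $\xi_i\xi_j=1$ has a solution in $[1/2,2]^\nu$. It is $\exists\mathbb R$-complete [Abrahamsen *et al.*, 2018].

**Theorem 4.** *For rational single-view data, deciding the ARP is in coNP. For every fixed type $\mathbf r$ with $V\ge2$ and every rational $t\in(1/\kappa(\mathbf r),1)$, it is $\forall\mathbb R$-complete. Hardness holds for unit-norm data of type $\mathbf r$ with $\tau\le t$ and $K=2+\lceil1/t\rceil$ classes.*

*Proof.* **Step 1: Membership.** The ARP fails if and only if there are $k$, an outside representation $C$ of some $\dot y\in\dot{\mathcal S}_k$, and a dual feasible $\dot u$ for $\dot A_k$ with

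$$\|C\|_{1,2}\le1\le\sum_v\langle u^v,y^v\rangle.$$

With auxiliary variables for the row norms, this is an existential polynomial system. If $V=1$, we may take $u$ to be a vertex of $\{u\in\mathcal S_k:\|A_k^Tu\|_\infty\le1\}$. Such a vertex has polynomial bit length, and the remaining conditions form a linear program.

**Step 2: The reduction.** Fix the template $(F_0,H_0)$ of Lemma 3, with single-view ratio at most a rational $t_0<t$. Let $e_0,f_0\in\mathbb R^V$ be the first two rows of $Z=\operatorname{diag}(Z_1,\dots,Z_G)$.

Given an ETR-INV system, add free variables $e_i,f_i\in\mathbb R^V$ for $i\in[\nu]$, whose $v$-th coordinates belong to view $v$. Form the following pairs $(a,b)$.

| Set | Source | Pair |
|---|---|---|
| $\mathcal R$ | each $i$ | $(e_i-e_0/2,\ 2e_0-e_i)$ |
| $\mathcal R$ | each $i$ | $(f_i-f_0/2,\ 2f_0-f_i)$ |
| $\mathcal Q$ | each $i$ | $(e_i+f_i,\ e_0+f_0)$ |
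| $\mathcal Q$ | $\xi_i=1$ | $(e_i+f_0,\ e_0+f_0)$ |
| $\mathcal Q$ | $\xi_i+\xi_j=\xi_l$ | $(e_i+e_j+f_l,\ e_0+f_0)$ |
| $\mathcal Q$ | $\xi_i\xi_j=1$ | $(e_i+f_0,\ e_0+f_j)$ |

For positive rationals $\beta,\gamma$ chosen below, put

$$F=F_0+\beta\sum_{\mathcal R}\|a+b\|+\gamma\sum_{\mathcal Q}\|a+b\|,$$

$$H=H_0+\beta\sum_{\mathcal R}(\|a\|+\|b\|)+\gamma\sum_{\mathcal Q}(\|a\|+\|b\|).$$

These functions come from a template. Each new term of $F$ adds a diagonal block $[1]$ to every $P^v$ and a row to every $M^v$. Each new norm in $H$ adds a row to every $L^v$. The pairs in $\mathcal R$ keep $L^v$ injective, and the triples remain equal within each group. Clearly $F\le H$.

**Step 3: Equality encodes the system.** Suppose $F=H$ at a nonzero variable. Then $F_0=H_0$, and every pair satisfies $a=c(a+b)$ for some $c\in[0,1]$. The pairs in $\mathcal R$ give $e_i=\xi_ie_0$ and $f_i=\xi_i'f_0$ with $\xi_i,\xi_i'\in[1/2,2]$.

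In particular $Z\ne0$, since otherwise all variables would vanish. By Lemma 3(b), $e_0$ and $f_0$ are linearly independent. The two vectors of each pair in $\mathcal Q$ are parallel. Reading this in the basis $e_0,f_0$ gives $\xi_i'=\xi_i$ and then the required equations.

Conversely, given a solution $\xi$, choose $Z\ne0$ with $F_0=H_0$, and set $e_i=\xi_ie_0$ and $f_i=\xi_if_0$. Then $F=H$. So the ratio equals $1$ if the system is solvable and is less than $1$ otherwise.

**Step 4: The single views.** Fix a rational $c_0$ with $\|e_0\|+\|f_0\|\le c_0H_0$ for all $Z$, and put $\Sigma=\sum_{\mathcal R}(\|a\|+\|b\|)$. For the first pair in the table, $e_0=\frac23(a+b)$ and $e_i=\frac43a+\frac13b$, and likewise for the second. Thus all $e_i,f_i$ with $i\ge0$ have norm at most $2\Sigma$, and each pair in $\mathcal Q$ has $\|a+b\|\le10\Sigma$. Also, $\sum_{\mathcal R}\|a+b\|\le\frac32\nu c_0H_0$. Choose

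$$\beta=\frac{2(t-t_0)}{3\nu c_0},\qquad\gamma=\frac{t\beta}{10|\mathcal Q|}.$$

For variables in a single view, $F\le t_0H_0+(t-t_0)H_0+t\beta\Sigma\le tH$.

Lemma 1 now produces, in polynomial time, data with $\tau\le t$ and $\theta_l\le t$ for $l\ge2$. They satisfy the ARP if and only if the system has no solution. □

### 3.6 Comparison with Prior Works

Table 2 summarizes the closest results.

| References | Property | Views | Result |
|---|---|---|---|
| [Foucart and Gribonval, 2010] | nullspace | 2 equal | no loss |
| [Lai and Liu, 2011] | nullspace | $V$ equal | no loss |
| [Kaba *et al.*, 2021] | subspace nullspace | 1 | exact condition, finite test |
| [Wang, 2024] | ARP | arbitrary | exact condition |
| This paper | ARP | any type | sharp loss, $\forall\mathbb R$-completeness |

Table 2: Results on uniform recovery.

**Comparison to [Wang, 2024].** The MAN, the ARP and their connection to JSR come from that work, whose conditions concern the fused data. Theorems 1 and 4 describe what can be inferred from the separate views. The ARP always holds when $\tau<1/\kappa$, never holds when $\tau\ge1$, and is $\forall\mathbb R$-hard to decide under any promise $\tau\le t$ with $1/\kappa<t<1$.

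**Comparison to [Foucart and Gribonval, 2010; Lai and Liu, 2011].** Lemma 2 borrows the idea of averaging over directions from this line of work. If the samples of class $k$ are linearly independent, their coefficients depend linearly on $Yx$, and averaging loses nothing. In a redundant class, the optimal coefficients are nonlinear in $Yx$. Theorems 1–3 measure the resulting loss.

**Comparison to joint sparse recovery.** The inequality $\tau\le\theta$ parallels an observation in [van den Berg and Friedlander, 2010]. For different matrices, Heckel and Bölcskei [2012] note that a worst-case sufficient condition is more restrictive than its single-matrix counterpart, and they prove gains for random signals. Our results concern all samples at once and are compatible with such gains.

**Comparison to [Kaba *et al.*, 2021; Tillmann and Pfetsch, 2014].** The former reduces the single-view condition to finitely many extreme points. The latter proves NP-hardness of computing the nullspace constant. By Theorem 4, failure of the two-view ARP has no efficiently checkable certificates of polynomial size unless $\mathrm{NP}=\exists\mathbb R$.

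**Classical tools.** The number $\lambda_r$ is the projection constant of Euclidean $r$-space [Grünbaum, 1960; Rutovitz, 1965]. The separation in (9) is the standard trace duality [Tomczak-Jaegermann, 1989]. Theorem 2 uses a random covering in the manner of [Rogers, 1963]. Theorem 4 encodes arithmetic by parallel lines, an idea of von Staudt used in [Mnëv, 1988].

## 4 Application to Multi-view Subspace Clustering

Multi-view Sparse Subspace Clustering (MSSC) [Wang *et al.*, 2023] solves (1) for each sample, with the other samples as the dictionary. It links the sample to those with nonzero coefficient rows. We assume that, in every view, each sample lies in the span of the other members of its class.

**Theorem 5.** *Let the data have type $(r_1,\dots,r_G)$. If every leave-one-out dictionary has $\tau<1/\sqrt G$, then MSSC links only samples of the same class. The constant $1/\sqrt G$ cannot be increased.*

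*Proof.* The represented sample has equal views within each group. Replacing the columns of $C$ in each group by their mean therefore preserves feasibility, and it strictly lowers the cost unless they were already equal. So the solutions correspond, with the same row supports, to those of a $G$-view problem in which view $g$ of the sample is multiplied by $\sqrt{r_g}$. Theorem 1 for type $(1,\dots,1)$ proves the first claim.

Let $t>1/\sqrt G$. Take the $G$-view data constructed in Theorem 1 and a sample $\dot y$ attaining $\theta_1>1$. All its views are nonzero by Lemma 3(b). List every data point twice, add the sample $\{y^g/\sqrt{r_g}\}_g$ to class 1, and repeat view $g$ exactly $r_g$ times.

Each leave-one-out dictionary contains all the original points, and duplicates change no MAN. The added point cannot increase $\theta_1$ in any view. It also leaves the proof of Lemma 1(b) intact, because its third component is zero. Hence all these dictionaries have $\tau<t$. For the added point, some outside representation is cheaper than every inside one, so every solution creates a false link. □

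## 5 Application to Multi-view Subspace Classification

Multi-view Subspace Classification (MSC) [Shekhar *et al.*, 2013] solves (1) and selects the class $l$ minimizing the residual $\sum_v\|y^v-A_l^vC(\mathcal I_l,v)\|$. A test sample may now vary freely across consistent views, as when several observations of one subject are classified together.

**Theorem 6.** *If training data of type $\mathbf r$ have $\tau<1/\kappa(\mathbf r)$, then MSC correctly classifies every nonzero sample in every $\dot{\mathcal S}_k$. For each $t\in(1/\kappa(\mathbf r),1)$, there are unit-norm training data of this type with $\tau<t$ and a sample that every single view classifies correctly but MSC misclassifies, whichever solution of (1) it uses.*

*Proof.* Under the first assumption, the ARP holds. The correct class has residual zero, and every other class has residual $\sum_v\|y^v\|>0$.

For the second claim, take the data constructed in Theorem 1. Let $y^v=(\rho M^vz^v,0,0)$, where $\dot z$ maximizes $F/H$, so that $\dot y$ attains $\theta_1>1$. Each $y^v$ is nonzero by Lemma 3(b), and it is classified correctly on its own because $\tau<1$.

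Let $C$ solve (1), and let $\dot y'$ be the contribution of class 1. Then

$$\frac{\|\dot y\|_{\dot A_1}}{\theta_1}\ge\|C\|_{1,2}\ge\|\dot y'\|_{\dot A_1}+\frac{\|\dot y-\dot y'\|_{\dot A_1}}{\theta_1}\ge\frac{\|\dot y\|_{\dot A_1}}{\theta_1}+\Big(1-\frac1{\theta_1}\Big)\|\dot y'\|_{\dot A_1}.$$

Hence $\dot y'=0$, and class 1 has residual $\sum_v\|y^v\|$.

The outside coefficients have the form (3). By (4), class 2 contributes $y^v/(K-1)$ plus a third component of length at most $\varepsilon\|C\|_{1,2}\le\varepsilon H(\dot z)$. Neither $\dot y$ nor $H(\dot z)$ depends on $\varepsilon$. For small $\varepsilon$, class 2 therefore has a strictly smaller residual than class 1. □

## 6 Conclusions

The ARP does not pass from individual views to their fusion, even when the views are identical. The exact worst-case loss is $\sqrt V$ for arbitrary views and a projection constant for consistent ones. With a margin that covers this loss, checking the views separately suffices. With any smaller margin, deciding the ARP is as hard as deciding that a polynomial system has no real solution.

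## References

[Abrahamsen *et al.*, 2018] M. Abrahamsen, A. Adamaszek, and T. Miltzow. The art gallery problem is ∃ℝ-complete. In *STOC*, 2018. Full version: arXiv:1704.06969, Theorem 7.

[Elhamifar and Vidal, 2013] E. Elhamifar and R. Vidal. Sparse subspace clustering: algorithm, theory, and applications. *IEEE Trans. Pattern Anal. Mach. Intell.*, 35(11):2765–2781, 2013.

[Foucart and Gribonval, 2010] S. Foucart and R. Gribonval. Real versus complex null space properties for sparse vector recovery. *C. R. Acad. Sci. Paris, Ser. I*, 348:863–865, 2010.

[Grünbaum, 1960] B. Grünbaum. Projection constants. *Trans. Amer. Math. Soc.*, 95:451–465, 1960.

[Heckel and Bölcskei, 2012] R. Heckel and H. Bölcskei. Joint sparsity with different measurement matrices. arXiv:1210.2272, 2012.

[Kaba *et al.*, 2021] M. D. Kaba, C. You, D. P. Robinson, E. Mallada, and R. Vidal. A nullspace property for subspace-preserving recovery. In *ICML*, pages 5180–5188, 2021.

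[Lai and Liu, 2011] M.-J. Lai and Y. Liu. The null space property for sparse recovery from multiple measurement vectors. *Appl. Comput. Harmon. Anal.*, 30(3):402–406, 2011.

[Mnëv, 1988] N. E. Mnëv. The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*. Springer, 1988.

[Nachbin, 1950] L. Nachbin. A theorem of the Hahn–Banach type for linear transformations. *Trans. Amer. Math. Soc.*, 68:28–46, 1950.

[Rogers, 1963] C. A. Rogers. Covering a sphere with spheres. *Mathematika*, 10:157–164, 1963.

[Rutovitz, 1965] D. Rutovitz. Some parameters associated with finite-dimensional Banach spaces. *J. London Math. Soc.*, 40:241–255, 1965.

[Shekhar *et al.*, 2013] S. Shekhar, V. M. Patel, N. M. Nasrabadi, and R. Chellappa. Joint sparse representation for robust multimodal biometrics recognition. *IEEE Trans. Pattern Anal. Mach. Intell.*, 36(1):113–126, 2013.

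[Tillmann and Pfetsch, 2014] A. M. Tillmann and M. E. Pfetsch. The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing. *IEEE Trans. Inf. Theory*, 60(2):1248–1259, 2014.

[Tomczak-Jaegermann, 1989] N. Tomczak-Jaegermann. *Banach–Mazur Distances and Finite-Dimensional Operator Ideals*. Longman, 1989.

[van den Berg and Friedlander, 2010] E. van den Berg and M. P. Friedlander. Theoretical and empirical results for recovery from multiple measurements. *IEEE Trans. Inf. Theory*, 56(5):2516–2527, 2010.

[Wang, 2024] Y. Wang. Atomic recovery property for multi-view subspace-preserving recovery. In *IJCAI*, pages 5144–5152, 2024.

[Wang *et al.*, 2023] Y. Wang, K. I. Kou, H. Chen, Y. Y. Tang, and L. Li. Simultaneous robust matching pursuit for multi-view learning. *Pattern Recognition*, 134:109100, 2023.

[Wang *et al.*, 2025] L. Wang, Y. Wang, X. He, Q. Xie, K. I. Kou, and Y. Y. Tang. From individual to universal: regularized multi-view joint representation for multi-view subspace-preserving recovery. In *IJCAI*, pages 6325–6333, 2025.

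[Wright *et al.*, 2009] J. Wright, A. Y. Yang, A. Ganesh, S. S. Sastry, and Y. Ma. Robust face recognition via sparse representation. *IEEE Trans. Pattern Anal. Mach. Intell.*, 31(2):210–227, 2009.

[You and Vidal, 2015] C. You and R. Vidal. Geometric conditions for subspace-sparse recovery. In *ICML*, pages 1585–1593, 2015.
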